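# Secure Multi-Access Coded Caching with Few Files: A Logarithmic Threshold for One-File Memory and an Exponential Price of Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secure delivery against an external wiretapper in the cyclic multi-access network with $K$ users, $N$ files and access degree $2\le L<K$. We drop the usual assumption $N\ge K$ and allow arbitrary placement. Let $\ell=L-1$. We determine exactly when each cache must be as large as one file: the critical library size is about $\ell\log_2(2K/\ell)$, rather than $K$. For $L=2$ and $K\ge 2^N$, the minimum memory is exactly $1-2^{-N}$. For general $L$ and large $K$, its distance from one is determined within a factor of two. For $1\le M\le N/(2L)$, the optimal secure rate is within absolute constant factors of $\min\{K,x\}$, where
$$(M-1)x+\ell\log_2(1+x/\ell)=N .$$
Thus, for $N\ge2L$, $M=1$ and many users, the secure rate is exponential in $N/\ell$, although rate $N$ suffices without security. For $L\le K/2$, we determine the rate within constant factors for every $N$ and every $M\ge1$.

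## I. Introduction

Coded caching [1] trades storage near the users for bandwidth on a shared link. A server with $N$ files fills caches of size $M$ files before the demands are known, and later serves all $K$ users with one broadcast of rate $R$. At a fixed memory, the rate stays bounded however many users there are.

In the multi-access model of Hachem, Karamchandani and Diggavi [2], each user reads $L$ consecutive caches on a cycle. Schemes and bounds for this model appear in [3]–[5], among other works. Recently, Wan *et al.* [5] determined the rate within a factor of two under uncoded placement for $N\ge K$. These works impose no security condition.

Sengupta, Tandon and Clancy [6] required the broadcast to reveal nothing about the library. With dedicated caches they achieved a rate of order $N/(M-1)$. Namboodiri and Rajan [7] brought this requirement to the cyclic multi-access network. For $N\ge K$, they proved that $M\ge1$ is necessary and gave a scheme with distributed key placement. They showed it to be within a factor of 6 of optimal when $L\ge K/2$, $N\ge2K$ and the files are placed uncoded. Secure delivery in the combinatorial topology is studied in [8]. The different requirement of secrecy against the users themselves is studied for the cyclic topology in [9].

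Both [6] and [7] find that security is cheap when the library is large. This paper asks what it costs when a fixed library serves many users. Overlapping access lets users share keys, so it is not clear how much memory is needed, or whether the rate stays bounded in $K$. Our contributions, all for $2\le L<K$, are as follows.

- We give a secure scheme whose rate is bounded independently of $K$, even at some memories below one file (Section IV, Theorem 1, and Section V).
- We give a necessary and sufficient condition on $(K,L,N)$ for $M\ge1$ to be required (Theorem 2). For $L=2$ it reads $N\ge1+\log_2K$.
- For large $K$, we find the minimum memory exactly when $L=2$, and its distance from one within a factor of two for all $L$ (Theorem 3).
- We determine the optimal rate within absolute constant factors, against arbitrary schemes. This covers $1\le M\le N/(2L)$ for all $K$, and every $M\ge1$ when $L\le K/2$ (Theorem 4).

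Several ingredients have precedents. Given a secure broadcast, the caches form a storage code in the sense of Li and Sun [10], and the case $N=L=2$ of our memory bound is their bound $4/3$. Our extremal demands generalize the ruler sequence $1,2,1,3,1,2,1,\dots$, familiar from conflict-free colouring of intervals [11]. Our multicast step adapts the product-type placement of Yan *et al.* [12]. Joint cache entropies under different demands are also compared in [13], for a different secrecy model.

### A. Notations

We write $[m]=\{1,\dots,m\}$ and $\ell=L-1$. User and cache indices are taken modulo $K$. An *arc* is a set of cyclically consecutive indices. For an index set $A$, we write $Z_A=(Z_c)_{c\in A}$, and similarly $W_A$. The field $\mathbb F$ is finite, of characteristic two, and sufficiently large.

## II. Preliminaries

### A. The doubling function

For an integer $a=q\ell+r$ with $q\ge0$ and $0\le r<\ell$, define
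$$\nu(a)=2^q(\ell+r),\qquad \nu=\nu(N).$$
Then $\nu(a)=\ell+a$ for $a\le\ell$, and $\nu(a)=2\nu(a-\ell)$ for $a\ge\ell$. Also $\nu(a+1)\ge\nu(a)+1$. Since $2^\theta\le1+\theta\le\frac32\,2^\theta$ on $[0,1]$,
$$\ell\,2^{a/\ell}\le\nu(a)\le\tfrac32\,\ell\,2^{a/\ell}.\tag{1}$$

### B. Frames

Let $L\le f\le K$. A *frame* on a vector space $E$ is a family of linear maps $(P_c)_{c\in[K]}$, each with output dimension $(\dim E)/f$, such that any $f$ cyclically consecutive maps are jointly bijective. This is a block version of the adjacent independent row property [14] used in [7].

If $K<6f$, we take $E=\mathbb F^f$ and let the $P_c$ be the rows of a $K\times f$ Vandermonde matrix.

If $K\ge6f$, we need more structure. Put $b=3\lfloor K/(3f)\rfloor\ge6$. Divide the cycle into consecutive arcs $A_1,\dots,A_b$, where $|A_i|=f$ for $i<b$ and $A_b$ contains the rest. The *core* $B_i$ consists of the first $f$ indices of $A_i$. Fewer than $3f$ indices lie outside the cores. Let
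$$E=E_1\otimes\cdots\otimes E_b,\qquad E_i=\mathbb F^f,$$
with subscripts modulo $b$. A map *acts on* $T\subseteq[b]$ if it equals $\Lambda\otimes\mathrm{id}$, where $\Lambda$ is a linear map defined on $\bigotimes_{i\in T}E_i$.

**Lemma 1.** *If $K\ge6f$, there is a frame with $P_c=Q_c\otimes\mathrm{id}$, where $Q_c:E_i\otimes E_{i+1}\to\mathbb F^f$ for $c\in A_i$.*

*Proof.* Treat the entries of the $Q_c$ as variables. Any $f$ consecutive indices lie in some $A_i\cup A_{i+1}$, so all their maps involve $E_{i+1}$. Specialize the $u$-th of these maps to apply the $u$-th coordinate functional to $E_{i+1}$ and leave the other factors unchanged. The $f$ maps are then jointly bijective, so their determinant is a nonzero polynomial. The product of the $K$ determinants is nonzero at some point over a large enough field. ∎

In particular, $(Q_c)_{c\in B_i}$ is jointly bijective on $E_i\otimes E_{i+1}$. Moreover, if $c\in A_i$, every $P_{c'}$ with $c'$ at distance less than $f$ from $c$ acts on
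$$T_i=\{i-1,\,i,\,i+1,\,i+2\}.$$

When we add maps of equal output dimension, we regard them as acting on the union of their factor sets. We identify the codomains of the corresponding maps $\Lambda$ in a way fixed in advance. The sum then acts on that union.

## III. System Model

We use the $(K,L,N)$ network of [7], with $2\le L<K$. The server holds independent uniform files $\mathbf W=(W_1,\dots,W_N)$ of $F$ bits each, and private randomness. User $k$ reads caches $k,\dots,k+\ell$.

In the *placement phase*, cache $c$ receives a function $Z_c$ of the library and the randomness, of at most $MF$ bits. In the *delivery phase*, a demand vector $\mathbf d\in[N]^K$ is announced and the server broadcasts $X^{\mathbf d}$, of at most $RF$ bits. For every $\mathbf d$ and $k$ we require
$$H(W_{d_k}\mid X^{\mathbf d},Z_k,\dots,Z_{k+\ell})=0,\tag{2}$$
$$I(X^{\mathbf d};\mathbf W)=0.\tag{3}$$

A pair $(M,R)$ is *securely achievable* if it is a limit of pairs attained by such schemes. Let $R_s^*(M)$ be the least securely achievable rate, with value $\infty$ if there is none. The *minimum memory* is
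$$M^*=\inf\{M:R_s^*(M)<\infty\}.$$
Placement and delivery may be coded and nonlinear. Entropies are measured in units of $F$ bits. Our converse inequalities are proved for a fixed scheme and pass to limits by continuity.

## IV. Main Results

**Theorem 1.** *The following pairs $(M,R)$, and their lower convex envelope, are securely achievable.*

1. *The pair $(1,K)$.*
2. *For each integer $j\ge1$ with $f_j:=(2^j-1)\ell+1\le K$,*
$$M_j=1+\frac{N-j\ell-1}{f_j},\qquad R=6(2^j-1-j)\ell .$$
3. *For each integer $0\le g\le K-L$,*
$$M=\frac{N+g^2/L}{L+g},\qquad R=\frac{6g^2}{L}.$$
4. *The pair $\left(1-\frac1{2K},\,K\right)$, provided that $2K>\nu$.*

Section V gives the schemes. The first pair is from [7]. The case $g=0$ is the known point $(N/L,0)$ of [2].

**Theorem 2.** *$M^*=1$ if and only if $2K\le\nu$. Otherwise $M^*\le1-\frac1{2K}$.*

By (1), the critical library size lies between $\ell\log_2\frac{4K}{3\ell}$ and $\lceil\ell\log_2\frac{2K}{\ell}\rceil$. The hypothesis $N\ge K$ of [7, Proposition 1] can therefore be weakened to a logarithmic one.

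**Theorem 3.**

*(a) If $K\ge4\nu$, then*
$$\frac{\ell}{2\nu}\le1-M^*\le\frac{\ell}{\nu}.$$
*If also $N\ge2L$, then $\nu/576\le R_s^*(M)\le24\nu$ for $1-\frac{\ell}{2\nu}\le M\le1$.*

*(b) If $L=2$ and $K\ge2^N$, then $M^*=1-2^{-N}$. If also $N\ge5$, then*
$$2^{N-3}-2\le R_s^*(M)\le6\cdot2^N\qquad\text{for }M^*\le M\le1.$$

*(c) If $2\le N\le L\le K/2$, then*
$$\frac{N-1}{4(N+\ell)}\le1-\frac{LM^*}{N}\le\frac{N-1}{N+\ell}.$$

Part (c) treats libraries so small that $N/L\le1$, where the natural benchmark is $N/L$ rather than one.

**Theorem 4.**

*(a) Let $1\le M\le N/(2L)$, and let $x>0$ be the unique solution of*
$$(M-1)x+\ell\log_2(1+x/\ell)=N.\tag{4}$$
*Then*
$$\tfrac1{288}\min\{K,x\}\le R_s^*(M)\le\min\{K,12x\}.$$

*(b) Let $K\ge2L$ and $\max\{1,N/(2L)\}\le M\le N/L$. With $\varepsilon=1-LM/N$,*
$$\tfrac16(\varepsilon+L\varepsilon^2)\le R_s^*(M)\le864(\varepsilon+L\varepsilon^2).$$

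The rate is zero for $M\ge N/L$, so Theorem 4 covers every $M\ge1$ when $K\ge2L$. We have not optimized the constants. Theorem 4 is proved in Appendix A, and Theorems 2 and 3 in Appendix B.

Without its logarithmic term, (4) gives the dedicated-cache rate $N/(M-1)$ of [6], which diverges at $M=1$. Overlapping access replaces this divergence by $x=\ell(2^{N/\ell}-1)$.

**Example 1.** Let $(K,L,N)=(4,2,2)$, and split each file into four subfiles. Cache $c$ stores $W_{1,c}$, $W_{2,c}$ and a key $\mathbb K_c$ of $F/4$ bits, so $M=3/4$. The server sends
$$W_{d_{c-1},\,c+1}\oplus W_{d_c,\,c-1}\oplus\mathbb K_c,\qquad c\in[4].$$
User $k$ obtains its two missing subfiles from transmissions $k$ and $k+1$.

No smaller memory works. Let users $1,2,3$ request files $1,2,1$. Given $X^{\mathbf d}$ and $W_1$, each of $(Z_1,Z_2)$ and $(Z_3,Z_4)$ has entropy at most $2M-1$. Together they determine $W_2$, so $2(2M-1)\ge1$.

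**Example 2.** Let $L=2$, $N=20$ and $M=1$. Without security, rate 20 suffices for every $K$. With security and $K\ge2^{20}$, every scheme has rate at least $131{,}070$.

Our new converse bounds come from iterating the argument of Example 1. Suppose that files $W_T$, with $T\cap S=\emptyset$, are requested by users whose caches all lie in $A$. Then (2) and (3) give
$$H(Z_A\mid X^{\mathbf d},W_S)=|T|+H(Z_A\mid X^{\mathbf d},W_{S\cup T}).\tag{5}$$
For an arc $A=\{u+1,\dots,u+m\}$ with $\ell\le m\le K$, call users $u+1,\dots,u+m-\ell$ its *inner users*.

**Proposition 1.** *Let $0\le a\le N$, and let $A$ be an arc of $m$ caches with $\ell\le m\le\min\{K,\nu(a)\}$. There are demands in $[a]$ for the inner users of $A$ such that every $\mathbf d$ extending them satisfies*
$$H(Z_A\mid X^{\mathbf d},W_{[a]})\le m(M-1)+\ell.\tag{6}$$

*Proof.* We use induction on $a$. If $m\le\ell+a$, let the inner users request distinct files. By (5), the left side of (6) is at most $mM-(m-\ell)$.

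Otherwise $a>\ell$ and $m>2\ell$. Split $A$ into arcs $A'$ and $A''$ of lengths $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Both lengths lie between $\ell$ and $\nu(a-\ell)$. Apply the induction hypothesis to both arcs, using the *same* files $[a-\ell]$. By subadditivity,
$$H(Z_A\mid X^{\mathbf d},W_{[a-\ell]})\le m(M-1)+2\ell.$$
Exactly $\ell$ inner users of $A$ are inner to neither half. Let them request files $a-\ell+1,\dots,a$. Now (5) gives (6). ∎

## V. Secure Multi-Access Coded Caching Scheme

This section proves Theorem 1. Items 2 and 3 share one placement and delivery procedure, which we describe first.

Fix $L\le f\le K$ and the frame of Section II-B. Each file consists of $L$ *stripes* $W_n^{(0)},\dots,W_n^{(\ell)}\in E$, and maps are applied to a file stripe by stripe. We call $P_cW_n$ a *piece* of cache $c$.

A *local code of size $\kappa$* assigns to every demand vector words $Y_1,\dots,Y_K$, of $\kappa F$ bits each, with two properties.

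- **(L1)** Each user can decode its file from the pieces and words of its $L$ caches.
- **(L2)** If $K\ge6f$ and $c\in A_i$, then $Y_c$ is a list of sums of terms $\Lambda W_n^{(s)}$, where each $\Lambda$ acts on $T_i$.

The words depend on the demands, so they cannot be cached. We cache keys of the same size instead and deliver the words by multicast.

**Proposition 2.** *A local code of size $\kappa$ gives a secure scheme with $M=N/f+\kappa$ and $R\le6\kappa f$.*

*Proof.* Cache $c$ stores the pieces $P_cW_n$ for all $n$, which takes memory $N/f$. If $K<6f$, it also stores its own key of $\kappa F$ bits, and the server sends $Y_c$ encrypted with that key. The rate is $\kappa K<6\kappa f$.

Now let $K\ge6f$. Caches outside the cores are treated as above, at total rate less than $3\kappa f$. Divide $[b]$ into its three residue classes modulo 3, each of size $\gamma=b/3$. Within a class $G$, the pairs $\{h,h+1\}$ are mutually disjoint. They are also disjoint from $T_i$ whenever $i\in G$ and $h\ne i$. We treat each class separately.

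*a) Placement Phase:* For each tuple $\mathbf c=(c_i)_{i\in G}\in\prod_{i\in G}B_i$, generate a key $\mathbb K_{\mathbf c}$ of $\kappa F/f^{\gamma-1}$ bits. Store it in the caches $c_i$, $i\in G$. Each core cache belongs to $f^{\gamma-1}$ tuples, so its keys take memory $\kappa$.

*b) Delivery Phase:* By (L2), $Y_{c_i}$ retains all tensor factors outside $T_i$. Let $V_{i,\mathbf c}$ be obtained from $Y_{c_i}$ by applying $Q_{c_h}$ to $E_h\otimes E_{h+1}$ for every $h\in G\setminus\{i\}$. It has $\kappa F/f^{\gamma-1}$ bits. For every tuple, the server sends
$$\mathbb K_{\mathbf c}\oplus\bigoplus_{i\in G}V_{i,\mathbf c}.$$
The rate for the class is $\kappa f$.

Consider a user who reads cache $c_h$. Maps on disjoint factors commute, so each $V_{i,\mathbf c}$ with $i\ne h$ is a function of the pieces $P_{c_h}W_n$. The user removes these terms and the key, and obtains $V_{h,\mathbf c}$. As the other entries of $\mathbf c$ vary, these values form the image of $Y_{c_h}$ under a tensor product of bijections. So the user recovers $Y_{c_h}$.

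Every user thus obtains the words of its caches and decodes by (L1). The total rate is at most $3\kappa f+3\kappa f$. Security is verified at the end of this section. ∎

### 1) Case 1 ($M=1$)

Cache $k$ stores a key $\mathbb K_k$ of $F$ bits, and the server sends $W_{d_k}\oplus\mathbb K_k$ for each $k$.

### 2) Case 2 ($f=f_j$)

For each $h\in\{1,2,4,\dots,2^{j-2}\}$ and each $k_1\in[K]$, form a *chain* of $2h$ users
$$k_t=k_1+(t-1)\ell,\qquad t\in[2h].$$
For $j=1$ there are no chains. Consecutive users $k_t$ and $k_{t+1}$ share cache $k_{t+1}$.

Let $S^-$ be the stack of the maps $P_c$ for $c=k_1,\dots,k_1+\ell-1$. Let $S^+$ be the stack for $c=k_{2h}+1,\dots,k_{2h}+\ell$. The first user knows $S^-W_n$ for all $n$, and the last user knows $S^+W_n$ for all $n$. The chain delivers to each user the pieces held at its far end:
$$v_t=\begin{cases}S^+W_{d_{k_t}},&t\le h,\\ S^-W_{d_{k_t}},&t>h.\end{cases}$$
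Define
$$y_0=\sum_{t>h}v_t,\qquad y_t=y_{t-1}+v_t\quad(t\in[2h]).$$
In characteristic two, $y_{2h}=\sum_{t\le h}v_t$. Hence the first user can compute $y_0$, and the last user can compute $y_{2h}$. For $1\le t\le2h-1$, include $y_t$ in the word of cache $k_{t+1}$. Each user $k_t$ then has $y_{t-1}$ and $y_t$, and obtains $v_t$.

To check (L1), fix a user $k$. It occupies each position in exactly one chain of each length.

- In position $t\le h$, it receives the pieces of its file for caches $k+e\ell+1,\dots,k+(e+1)\ell$, where $e=2h-t$.
- In position $t>h$, it receives those for caches $k-e\ell,\dots,k-e\ell+\ell-1$, where $e=t-1$.

In both cases $e$ runs through $h,\dots,2h-1$. Over all $h$, it runs through $1,\dots,2^{j-1}-1$. Together with its own caches, the user has the pieces of its file for
$$c=k-(2^{j-1}-1)\ell,\ \dots,\ k+2^{j-1}\ell .$$
These are $f_j$ consecutive caches, so the file is determined.

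A chain involves $2h\ell+1\le f_j$ consecutive caches, which gives (L2). Each word contains $\sum_h(2h-1)=2^j-1-j$ vectors of $\ell F/f_j$ bits. Thus $\kappa=(2^j-1-j)\ell/f_j$, and Proposition 2 gives item 2.

### 3) Case 3 ($f=L+g$)

For $g=0$ no words are needed, so let $g\ge1$. For each integer $u$, put
$$\Pi_u=\bigcap_{c=u}^{u+f-2}\ker P_c .$$
By the frame property, $\dim\Pi_u=(\dim E)/f$ and $P_{u-1}$ is injective on $\Pi_u$. The map $P_{u-1}$ vanishes on $\Pi_{u-f+1},\dots,\Pi_{u-1}$. Hence any $f$ consecutive spaces $\Pi_u$ are independent. Comparing dimensions gives
$$U_k:=\bigcap_{c=k}^{k+\ell}\ker P_c=\Pi_{k-g+1}\oplus\cdots\oplus\Pi_k .$$
User $k$ knows every stripe modulo $U_k$.

The word $Y_c$ delivers stripe $c-k$ of $W_{d_k}$ to each user $k\in\{c-\ell,\dots,c\}$. For this fixed $c$ and each $u\in\{c-f+2,\dots,c\}$, choose a map $\Theta_u$ with output dimension $(\dim E)/f$. We require it to be bijective on $\Pi_u$ and zero on the other spaces in this range. User $k$ can compute $\Theta_u$ on every stripe unless $k-g<u\le k$. The $g$ remaining values determine its stripe.

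We now use the row-by-row index coding idea of [3], [7]. For $0\le i<g$, let
$$v_{k,i}=\Theta_{k-i}W_{d_k}^{(c-k)} .$$
For each $i$ and each residue modulo $g$, include in $Y_c$ the sum of the $v_{k,i}$ over $k\in\{c-\ell,\dots,c\}$ with that residue. User $k$ knows $v_{k',i}$ unless $k+i-g<k'\le k+i$. In that interval only $k$ has the residue of $k$, so the user recovers $v_{k,i}$. Its $L$ caches supply its $L$ stripes, which proves (L1).

The spaces used for $Y_c$ involve only caches at distance less than $f$ from $c$. So the $\Theta_u$ can be chosen to satisfy (L2). The word has $g^2$ entries of $F/(Lf)$ bits. Thus $\kappa=g^2/(Lf)$, and Proposition 2 gives item 3.

### 4) Case 4 ($2K>\nu$)

Call users $k_1<\dots<k_s<k_1+K$, with $s\ge2$, a *linked set* if $k_{i+1}-k_i\le\ell$ for all $i<s$ and no file is requested by exactly one of them.

**Lemma 2.** *If $2K>\nu$, every demand vector has a linked set.*

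*Proof.* We first claim that a run of $m$ consecutive users, with at most $a$ distinct demands and no linked set, has $m\le\nu(a)-\ell$. Call a user *lonely* if no other user in the run has the same demand. If all are lonely, then $m\le a\le\nu(a)-\ell$. Otherwise the users who are not lonely fail to be linked, so the run contains $\ell$ consecutive lonely users. Removing these leaves two runs, each with at most $a-\ell$ distinct demands. By induction on $a$,
$$m\le2(\nu(a-\ell)-\ell)+\ell=\nu(a)-\ell .$$

Now suppose that the whole cycle has no linked set, and define loneliness among all $K$ users. There must be $\ell$ cyclically consecutive lonely users, since otherwise the users who are not lonely would form a linked set. The other $K-\ell$ users form a run with at most $N-\ell$ distinct demands. The claim gives $K\le\nu(N-\ell)=\nu/2$, a contradiction. ∎

*a) Placement Phase:* Each cache stores its own key of $(1-\frac1{2K})F$ bits.

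*b) Delivery Phase:* We construct a word of that length for each cache, and the server sends each word encrypted with the key of its cache. Split the files into halves, $W_n=(W_n',W_n'')$, and choose a linked set.

Choose nonzero $\lambda_1,\dots,\lambda_s\in\mathbb F_4$ that sum to zero over each group of equal demands in the linked set. This is possible because each group splits into pairs and triples, which can be given $(1,1)$ and $(1,\omega,\omega^2)$, where $\omega$ generates $\mathbb F_4^\times$. Let
$$y_i=\sum_{t\le i}\lambda_tW'_{d_{k_t}},\qquad\text{so that }y_0=y_s=0 .$$
For $2\le i\le s$, assign $y_{i-1}$ to cache $k_i$, which users $k_{i-1}$ and $k_i$ both read. User $k_i$ recovers its first half from $y_{i-1}+y_i$. For each user $k$ outside the linked set, assign $W'_{d_k}$ to cache $k$. So far cache $k_1$ has load $0$, and every other cache has load $1/2$.

The second halves balance the loads. For $0\le i<K$, assign $\frac{K-i}{2K}F$ bits of $W''_{d_{k_1+i}}$ to cache $k_1+i$, and the other $\frac{i}{2K}F$ bits to cache $k_1+i+1$. Every cache now has load $1-\frac1{2K}$, and the rate is less than $K$. This gives item 4.

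### Proof of Secure Delivery

In all four cases, each transmitted block is a function of the library plus a uniform key of the same length. The keys are independent of each other and of the library, and each is used once. Hence $X^{\mathbf d}$ is uniform given any value of $\mathbf W$, which proves (3). Memory sharing with independent keys gives the convex envelope. ∎

## VI. Conclusion

A library of size logarithmic in the number of users already forces one file of memory per cache. Smaller libraries allow less memory. For $N\ge2L$ and many users, the rate at $M=1$ is bounded in $K$ but exponential in $N/(L-1)$. For $L=2$, $N\ge5$ and $K\ge2^N$, our results give the exact minimum memory and the order of the rate at every feasible memory.

We have not determined the exact value of $M^*$ for $L\ge3$ when it is below one. The order of the rate also remains open here for $M<1$ outside the ranges of Theorem 3, and for $M>N/(2L)$ when $L>K/2$. The multicast scheme needs a file size exponential in $K/f$.

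## Appendix A: Proof of Theorem 4

We use two lower bounds on the rate. The first is a standard cut-set bound that does not use security.

**Lemma 3.** *For $1\le s\le\min\{K,N\}$, $\;R\ge s\bigl(1-(s+\ell)M/N\bigr)$.*

*Proof.* Let $Z$ be the contents of the at most $s+\ell$ caches read by users $1,\dots,s$. These users may request any $s$-subset $S$ of the files, so $R\ge H(W_S\mid Z)$. By Han's inequality [15, Theorem 17.6.1], the average of $H(W_S\mid Z)$ over such $S$ is at least $\frac sN H(\mathbf W\mid Z)$. Finally, $H(\mathbf W\mid Z)\ge N-(s+\ell)M$. ∎

The second bound shows that a long arc of caches has large joint entropy, and that most of it can be read from one broadcast.

**Lemma 4.** *Let $M\ge1$, $0\le a<N$ and $\ell\le m\le\min\{K,\nu(a)\}$. Put $t=N-a$ and $\rho=m(M-1)+\ell$. Then*
$$R\ge\left\lfloor\frac{m-\ell}{t}\right\rfloor(t-\rho)-\rho .$$

*Proof.* Let $\phi(i)=H(Z_{[i]}\mid W_{[a]})$. This quantity does not depend on the demands.

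Fix $i$ with $\ell\le i\le m-t$. Give the inner users of $[i]$ the demands of Proposition 1. Let the next $t$ users, whose caches lie in $[i+t]$, request files $a+1,\dots,N$. By (5) and (6),
$$\begin{aligned}t&\le H(Z_{[i+t]}\mid X^{\mathbf d},W_{[a]})\\&\le H(Z_{[i]}\mid X^{\mathbf d},W_{[a]})+H(Z_{i+1},\dots,Z_{i+t}\mid Z_{[i]},W_{[a]})\\&\le\rho+\phi(i+t)-\phi(i).\end{aligned}$$
Summing over $i=\ell,\ell+t,\dots$ gives $\phi(m)\ge\lfloor(m-\ell)/t\rfloor(t-\rho)$.

On the other hand, the demands of Proposition 1 for the arc $[m]$ give
$$\phi(m)\le H(X^{\mathbf d})+H(Z_{[m]}\mid X^{\mathbf d},W_{[a]})\le R+\rho.\qquad∎$$

**Upper bound in (a).** Rate $K$ is achievable by item 1 of Theorem 1. Let $j\ge1$ be least with $(2^j-1)\ell\ge x$. By (4), $N\le(M-1)f_j+j\ell$, so $M_j\le M$. By minimality, $(2^j-2)\ell<2x$.

If $f_j\le K$, item 2 gives a rate of at most $6(2^j-2)\ell<12x$. If $f_j>K$, then $j\ge2$ because $f_1=L<K$. In that case $x>\ell$ and $K\le(2^j-1)\ell<3x$, so rate $K$ suffices.

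**Lower bound in (a).** Put $y=\min\{K,x\}$.

First suppose that $y\ge17N$. Then $x\ge8\ell$, so there is an integer $q\ge1$ with $x/8<2^q\ell\le x/4$. Take $a=q\ell$ and $m=\min\{K,2^q\ell\}\ge y/8$. Since $\log_2(1+x/\ell)\ge q+2$, equation (4) gives
$$t=N-q\ell\ge(M-1)x+2\ell\ge2\rho .$$
Lemma 4 now yields
$$R\ge\left(\left\lfloor\frac{m-\ell}{t}\right\rfloor-1\right)\frac t2\ge\frac{m-\ell}{2}-t\ge\frac y{16}-N\ge\frac y{272}.$$

Now suppose that $y<17N$. By (4), $yM\le y+N<18N$. So $u=N/M$ satisfies $u>y/18$ and $2L\le u\le N$. Take $s=\min\{K,\lceil u/4\rceil\}$ in Lemma 3. Then $s+\ell=(s-1)+L\le3u/4$, and
$$R\ge s/4\ge\min\{K/4,\,u/16\}\ge y/288 .$$

**Lower bound in (b).** Here $N\ge L$. Take $s=\lfloor L\varepsilon/2\rfloor+1\le L$ in Lemma 3. Then
$$R\ge s\left(\varepsilon-\frac{s-1}{L}\right)\ge\frac{s\varepsilon}{2}.$$
Since $3s\ge1+L\varepsilon$, the bound follows.

**Upper bound in (b).** The memory in item 3 equals $(1-\varepsilon_g)N/L$, where
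$$\varepsilon_g=\frac{g(N-g)}{N(L+g)}.\tag{7}$$
For $0\le g\le\lfloor L/2\rfloor$ we have $\varepsilon_g\ge g/(3L)$. Put $z=3L\varepsilon$.

If $z\le\lfloor L/2\rfloor$, share memory between $g=\lfloor z\rfloor$ and $g=\lceil z\rceil$ so that the mean of $g$ is $z$. The memory is at most $M$, and the mean of $g^2$ is at most $z^2+z$. Hence $R\le54L\varepsilon^2+18\varepsilon$.

If $z>\lfloor L/2\rfloor$, then $L\varepsilon\ge\ell/6$, so $\varepsilon+L\varepsilon^2\ge\ell/36$. It suffices to achieve rate $24\ell$. If $K<f_3$, rate $K\le7\ell$ does so. Otherwise use item 2 with $j=3$, which has rate $24\ell$ and memory
$$M_3=\frac{N+4\ell}{7\ell+1}.$$
This is at most $1$ for $N\le2L$, and its slope in $N$ is at most $1/(2L)$. Hence $M_3\le\max\{1,N/(2L)\}\le M$. ∎

## Appendix B: Proofs of Theorems 2 and 3

**Theorem 2.** Item 1 of Theorem 1 gives $M^*\le1$, and item 4 handles the case $2K>\nu$.

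Suppose that $2K\le\nu$. Then $N>\ell$ and $K\le\nu(N-\ell)$. Apply Proposition 1 with $A=[K]$ and $a=N-\ell$. Let the remaining $\ell$ users request the remaining $\ell$ files. By (5) and (6),
$$\ell\le H(Z_{[K]}\mid X^{\mathbf d},W_{[N-\ell]})\le K(M-1)+\ell .$$
Thus $M\ge1$. ∎

**Theorem 3(a).** Whenever $K\ge\nu$, Proposition 1 with $a=N$ and $m=\nu$ gives
$$M^*\ge1-\ell/\nu.\tag{8}$$
Write $N=q\ell+r$ with $0\le r<\ell$, and take $j=q+2$ in Theorem 1. Then $f_j\le2^{q+2}\ell\le4\nu\le K$, and
$$1-M_j\ge\frac{2\ell-r}{2^{q+2}\ell}\ge\frac{\ell}{2\nu},$$
because $(2\ell-r)(\ell+r)\ge2\ell^2$. The rate of this scheme is at most $6f_j\le24\nu$.

If $N\ge2L$, Theorem 4(a) applies at $M=1$. There $x=\ell(2^{N/\ell}-1)\ge\frac34\ell\,2^{N/\ell}\ge\nu/2$ by (1). Since $R_s^*$ is nonincreasing, $R_s^*(M)\ge\nu/576$ for $M\le1$.

**Theorem 3(b).** Here $\ell=1$ and $\nu=2^N$. Taking $j=N$ gives $f_j=2^N\le K$ and $M_j=1-2^{-N}$, at rate at most $6\cdot2^N$. This memory matches (8). For the lower bound on the rate, apply Lemma 4 with $M=1$, $a=N-2$ and $m=2^{N-2}$. Then $t=2$ and $\rho=1$, so $R_s^*(1)\ge2^{N-3}-2$.

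**Theorem 3(c).** Here $\nu(N)\ge N+\ell$ and $K\ge N+\ell$. Proposition 1 with $a=N$ and $m=N+\ell$ gives $M^*\ge N/(N+\ell)$, which is the right-hand inequality. For the left-hand inequality, take $g=\lfloor N/2\rfloor$ in (7). Then $g(N-g)\ge N(N-1)/4$ and $L+g\le N+\ell$. ∎
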